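# The Exact Regret of Optimism in Adaptive Linear-Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimism-based policies for linear-quadratic systems have been studied through upper bounds on their regret. These bounds exceed the minimax rate by powers of the state dimension and by logarithms of the horizon. They do not reveal whether the loss lies in the policies or in the analysis.

This work determines the regret itself. We assume a stabilizable system with $p$ states, $r$ inputs and a nonzero transition matrix, sub-Weibull noise of full rank, a known stabilizing set around the true parameter, and a known horizon $T$. Consider least-squares confidence sets of squared radius $\beta$, in any norm that is invariant under rotations of the regressors. If updates are frequent and $\log T\ll\beta\le T^{o(1)}$, the regret is $(r\mu+o(1))\sqrt{\beta T}$ in probability, for an explicit constant $\mu$. The analysis is non-asymptotic. For standard Gaussian noise and horizons beyond a polynomial threshold, operator-norm confidence sets give statistical regret $O(r\sqrt{pT\log 2r})$ with high probability, times one explicit system constant. This is the minimax rate up to $\sqrt{\log 2r}$, with no logarithm of $T$. The corresponding ellipsoidal sets incur at least order $p\sqrt{rT}$ on some systems with $r\le p$.

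## I. Introduction

Consider a Linear-Quadratic (LQ) system with state $x(t)\in\mathbb R^p$, input $u(t)\in\mathbb R^r$ and noise $w(t)$:
$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\qquad c_t=x(t)'Qx(t)+u(t)'Ru(t).\tag{1}$$
The positive definite matrices $Q,R$ are known, and $\theta_0=[A_0,B_0]$ is not. A policy based on *Optimism in the Face of Uncertainty* (OFU) keeps a confidence set for $\theta_0$. It selects the member with the smallest optimal cost and applies that member's optimal feedback.

The principle comes from bandit problems [2], and its asymptotic optimality for LQ systems is studied in [3], [4]. Abbasi-Yadkori and Szepesvári [5] proved a regret bound of order $\sqrt T$ up to logarithms. Faradonbeh, Tewari and Michailidis [1] gave such a bound for stabilizable systems with heavy-tailed noise. Later work addressed computation and stabilization [6]–[9].

Meanwhile, certainty equivalence with injected noise was found to attain the same rate [10]. Simchowitz and Foster [11] showed that it attains $r\sqrt{pT}$ and proved a matching lower bound. Wang and Janson [12] derived exact asymptotics for such a policy. To our knowledge, the best bounds for optimistic policies remain of order $(p+r)\sqrt{pT}$ times logarithms. This leaves three questions.

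1. How large is the regret of optimism, as opposed to its upper bounds?
2. What does optimism learn about $\theta_0$, and does it explore efficiently?
3. Can optimism attain the minimax dependence on dimension and horizon?

We answer them under the assumptions of Section II, which include a stabilizing set and $A_0\ne0$. Theorem 1 gives two-sided finite time bounds, which become exact as the confidence radius becomes large relative to the estimation error and updates become frequent. It also shows that optimism then spreads its information equally over all input directions, measured in the metric of the cost. No policy with the same statistical regret obtains a better design.

The answer to the third question depends on a feature of [1]. Its confidence sets are balls in the *operator norm*, whereas the usual ones are ellipsoids. For Gaussian noise and polynomially large horizons, Theorem 2 shows that operator-norm sets attain the minimax rate up to $\sqrt{\log 2r}$, and that the corresponding ellipsoids can lose a factor $\sqrt{p/r}$. Our policy is not literally that of [1]. It pools all data in one regression and uses the determinant rule of [5].

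The main difficulty is that the usual analysis bounds the regret by the total amount of optimism. Much of that optimism concerns the closed-loop matrix and has almost no effect on the feedback. Moreover, the optimistic parameter solves a nonconvex problem and can jump between minimizers. We avoid tracking it. Instead, we extract one inequality from its optimality and sum that inequality against a log-determinant potential. This gives the upper bound, the lower bound and the shape of the design together.

The closest results of this type concern bandits. Upper confidence bound policies have asymptotically deterministic sampling proportions [13]. On curved action sets, low regret forces every eigenvalue of the design to grow like $\sqrt T$ [14]. For a linear bandit on the Euclidean ball with ellipsoidal sets, equalization of the non-leading eigenvalues and asymptotic normality are shown in [15]. The separation of closed-loop and input directions that we use appears in [11], [12].

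Section II formulates the problem. Section III separates closed-loop and input identification and defines $\mu$. Section IV presents the policy and the main results. The lemmas are proved in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Further, $\langle M,M_1\rangle=\operatorname{tr}(M'M_1)$, $\|v\|_M^2=v'Mv$, $q=p+r$, and $z(t)=[x(t)',u(t)']'$. The relation $\asymp$ means equality up to absolute constant factors.

## II. Problem Formulation

A single number $H\ge2$ will bound all constants of the problem.

**Assumption 1 (Noise).** The noise is a martingale difference sequence with known conditional covariance $C\succ0$. For some $\alpha>0$ and all $t$ and $y>0$, we have $\mathbb P(\|w(t)\|>y)\le H\exp(-y^\alpha/H)$.

For stabilizable $\theta=[A,B]$, let $K(\theta)$ be the positive definite solution of the Riccati equation, and let
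$$L(\theta)=-(R+B'K(\theta)B)^{-1}B'K(\theta)A.$$
Let $\mathcal J(\theta,L)$ be the average cost of a stabilizing feedback $L$. The optimal average cost is $\mathcal J^\star(\theta)=\mathcal J(\theta,L(\theta))=\operatorname{tr}(K(\theta)C)$.

**Assumption 2 (Stabilizing set).** A compact set $\Omega$ of stabilizable parameters is given, which contains $\{\theta:\|\theta-\theta_0\|\le1/H\}$. For all $\theta\in\Omega$ and $n\ge0$,
$$\|\theta\|\le H,\qquad \|K(\theta)\|\le H,\qquad \|(A_0+B_0L(\theta))^n\|\le H(1-1/H)^n.$$

Every compact stabilizing set in the sense of [1] with $\theta_0$ in its interior satisfies this for some $H$. A method for finding stabilizing sets is given in [16]. No closed-loop matrix is required to have norm less than one.

**Definition 1 (Sensitivity matrix).** Let $K=K(\theta_0)$, $L_0=L(\theta_0)$, $D=A_0+B_0L_0$, and
$$S=R+B_0'KB_0,\qquad \Sigma=\sum_{n\ge0}D^nCD'^n,\qquad G=KD\Sigma^{1/2}.$$
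The singular values of $G$ are $g_1\ge g_2\ge\cdots$, with $g_i=0$ for $i>p$.

Since $D=(I+B_0R^{-1}B_0'K)^{-1}A_0$, the matrices $G$ and $A_0$ have the same rank.

**Assumption 3 (Nondegeneracy).** We have $A_0\neq0$. The number $H$ also bounds $p$, $r$, $1/g_1$, $\|x(0)\|$, and the norms of $Q,R,C$ and their inverses.

The regret is $\mathcal R(T)=\sum_{t<T}[c_t-\mathcal J^\star(\theta_0)]$. Completing the square with the Riccati equation gives
$$\mathcal R(T)=\mathcal S(T)+\|x(0)\|_K^2-\|x(T)\|_K^2+\sum_{t<T}\Big[2w(t+1)'K\theta_0z(t)+\|w(t+1)\|_K^2-\operatorname{tr}(KC)\Big],\tag{2}$$
where
$$\mathcal S(T)=\sum_{t<T}\|u(t)-L_0x(t)\|_S^2 .$$
The sum in (2) is a martingale, and it is present even when $\theta_0$ is known. In the terminology of [1], it is the probabilistic fraction of the regret. We call $\mathcal S(T)$ the *statistical regret*.

**Definition 2 (Confidence norm).** A confidence norm is a norm $\mathsf N$ on $\mathbb R^{p\times q}$ such that $\mathsf N(UO)=\mathsf N(U)$ for every orthogonal $O$, and $\|U\|/H\le\mathsf N(U)\le H\|U\|$.

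Examples are the operator norm, the Frobenius norm and the largest Euclidean norm of a row.

**Definition 3 (Notation $O^*$).** Given $\beta\ge1$ and $\delta\in(0,1/2)$, let $\Gamma=H\beta\log(T/\delta)$. We write $O^*(a)$ for a quantity of norm at most $\Gamma^ka$, where $k$ depends only on $\alpha$. We say that $T$ is *large* if $T\ge\Gamma^k$ for a sufficiently large such $k$.

## III. Closed-Loop and Input Identification

Define the empirical covariance, the least-squares estimate and its normalized error by
$$V_t=\frac{I}{T}+\sum_{j<t}z(j)z(j)',\qquad \widehat\theta_t=\sum_{j<t}x(j+1)z(j)'V_t^{-1},\qquad E_t=(\widehat\theta_t-\theta_0)V_t^{1/2}.$$
Block elimination gives a unique factorization
$$V_t=\Lambda(\bar L_t)\begin{bmatrix}X_t&0\\0&S^{-1/2}F_tS^{-1/2}\end{bmatrix}\Lambda(\bar L_t)',\qquad \Lambda(L)=\begin{bmatrix}I&0\\L&I\end{bmatrix}.\tag{3}$$
Here $X_t=I/T+\sum_{j<t}x(j)x(j)'$, and $\bar L_t=\sum_{j<t}u(j)x(j)'X_t^{-1}$ is the average feedback applied so far. The matrix $X_t$ is the information about the closed loop $A_0+B_0\bar L_t$. The rescaled Schur complement $F_t$ is the information about $B_0$, and it is nondecreasing in $t$.

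Multiply (3) by $S^{1/2}[-L_0,I]$ on the left and by its transpose on the right. Taking traces shows that, for every policy,
$$\mathcal S(t)+\frac{\operatorname{tr}(S(I+L_0L_0'))}{T}=\operatorname{tr}F_t+\big\|S^{1/2}(\bar L_t-L_0)X_t^{1/2}\big\|_F^2 .\tag{4}$$
So each unit of $\operatorname{tr}F_t$ costs at least one unit of statistical regret.

The next lemma describes the optimal cost in these coordinates. Let $y(L)=S^{1/2}(L-L_0)\Sigma^{1/2}$.

**Lemma 1 (Local expansion).** Given $\theta=[A,B]$ and $\bar L$, let $\Delta_B=B-B_0$ and $\Delta_D=A-A_0+\Delta_B\bar L$. Suppose that $\|\bar L-L_0\|\le\rho$, $\|\Delta_B\|\le\rho$ and $\|\Delta_D\|\le\rho^2$, where $\rho\le H^{-k}$ for a sufficiently large absolute $k$. Then $\theta\in\Omega$, and
$$y(L(\theta))=-S^{-1/2}\Delta_B'G+O^*(\rho^2),$$
$$\mathcal J^\star(\theta)=\mathcal J(\theta_0,\bar L)+2\langle\Delta_D,G\Sigma^{1/2}\rangle-\|y(L(\theta))-y(\bar L)\|_F^2+O^*(\rho^3).$$

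There are thus two ways to be optimistic. Changing the closed loop lowers the cost linearly and leaves the feedback almost unchanged. Changing the input matrix lowers the cost quadratically and moves the feedback. The two compete for the same confidence radius.

**Definition 4 (Constant $\mu$).** Write $U=[U_1,U_2]$, with $p$ and $r$ columns respectively. For positive semidefinite $Z\in\mathbb R^{r\times r}$, let
$$\phi(Z)=\max_{\mathsf N(U)\le1}\Big\{2\langle G,U_1\rangle+\operatorname{tr}(ZU_2'GG'U_2)\Big\},\qquad \mu=\arg\min_{v>0}\Big\{\phi(I/v)+\frac{rv}2\Big\}.$$
Let $m=1$ if $\mathsf N$ is the operator norm, and $m=\mu/(\sqrt2g_1)$ otherwise.

**Lemma 2 (Properties of $\mu$).** The minimizer $\mu$ is unique, and both $\mu$ and $1/\mu$ are $O^*(1)$. For all $Z\succeq0$ and all $E\in\mathbb R^{p\times r}$ with $\|E\|\le m$,
$$\phi(Z)-\phi(I/\mu)\ge\frac\mu2(\mu\operatorname{tr}Z-r),\tag{5}$$
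$$\operatorname{tr}(ZE'GG'E)\le\phi(Z)-\phi(I/\mu)+3r\mu.\tag{6}$$
For the operator norm, $\mu$ solves the water-filling equation
$$\sum_{i\le r}(g_i^2-\mu^2)_+=\frac{r\mu^2}2,\qquad\text{so that}\qquad \frac23\sum_{i\le r}g_i^2\le r\mu^2\le2\sum_{i\le r}g_i^2 .\tag{7}$$
For the Frobenius norm, with the stable rank $\kappa=\|G\|_F^2/g_1^2\in[1,p]$,
$$\mu^2=\frac{2g_1^2}{r+2\kappa}.\tag{8}$$

## IV. Design of Adaptive Policy

Time is divided into blocks of length $\ell=\lceil T^{1/4}\rceil$, and multiples of $\ell$ are called *block times*. The feedback is constant on each block, which prevents instability due to switching, as with the dwell time in [8]. The confidence sets are
$$\mathcal C_t=\Big\{\theta:\mathsf N\big((\theta-\widehat\theta_t)V_t^{1/2}\big)^2\le\beta_t\Big\},\qquad \beta_t=\beta\Big(1+\eta\log\frac Tt\Big),\qquad\beta_0=\beta_1 .$$
The choice $\eta=0$ gives a constant radius. Logarithms of the ratio of horizon to sample size were used for bandits in [17], [18].

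> **Algorithm 1: Optimistic Regulation**
>
> **Inputs:** $T$, $\Omega$, $\mathsf N$, $\beta\ge1$, $\eta\in[0,1/2]$, $\chi\in[0,1]$.
>
> At each block time $t<T$:
>
> 1. If $t=0$, or if $\det V_t>(1+\chi)\det V_s$ for the last update time $s$, *update*. That is, set $s=t$ and choose $\widetilde\theta\in\arg\min_{\theta\in\Omega\cap\mathcal C_t}\mathcal J^\star(\theta)$. If the intersection is empty, choose any $\widetilde\theta\in\Omega$.
> 2. Apply $u=L(\widetilde\theta)x$ throughout the block.

Ties may be broken in any measurable way. The choice $\chi=1$ is the determinant doubling rule of [5]. If the feedback used in the block starting at $t$ was chosen at time $s$, the rule ensures that
$$V_s\preceq V_t\preceq(1+\chi)V_s.\tag{9}$$

We say that the *$\epsilon$-margin* holds at time $s$ if
$$\mathsf N(E_s)\le\tfrac12\sqrt{\beta_s}\qquad\text{and}\qquad\|E_s\|\le\epsilon m\sqrt{\beta_s}.\tag{10}$$
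It says that $\theta_0$ lies well inside $\mathcal C_s$. We verify it in the proofs of Corollary 1 and Theorem 2. Finally, let
$$\gamma_t=\mu\sqrt{\beta_t\,t}.$$

**Theorem 1 (Exact regret).** Let Assumptions 1–3 hold, let $\epsilon\in(0,1/2]$, $\eta\le\epsilon$ and $\chi\le2\epsilon$, and let $T$ be large. There are an absolute constant $k_0$ and an event $\mathcal G$ of probability at least $1-\delta$ on which Algorithm 1 satisfies the following. If $T^{3/4}\le n\le T$ and the $\epsilon$-margin holds at all update times before $n$, then
$$\Big|\frac{\mathcal S(n)}{r\gamma_n}-1\Big|+\frac1r\Big\|\frac{F_n}{\gamma_n}-I\Big\|_*\le k_0\big(\sqrt\epsilon+T^{-1/20}\big),\tag{11}$$
$$\frac{r\gamma_n}{k_0}\le\mathcal S(n)\le k_0r\gamma_n,\qquad F_n\succeq\frac{\gamma_n}{k_0r}I.\tag{12}$$

**Proof.** Let $\zeta=\ell^{-1/2}$, and let $\Sigma_L$ be the stationary state covariance of (1) under the feedback $L$. We use two auxiliary results, proved in Appendix B.

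**Lemma 3 (Block covariance).** On an event $\mathcal G$ of probability at least $1-\delta$, all states and inputs up to time $T$ are $O^*(1)$. Moreover, on every complete block, with feedback $L$,
$$\ell^{-1}\sum x(j)x(j)'=\Sigma_L+O^*(\zeta)\succeq C/2.$$
Each moment of the states and inputs is bounded uniformly in time and in large $T$.

**Lemma 4 (Coarse rates).** On $\mathcal G$, let $t\ge\ell^2$ be a block time, and suppose that the first inequality of (10) holds at all earlier update times. Then
$$\mathcal S(t)=O^*(t^{1/2}),\quad \bar L_t-L_0=O^*(t^{-1/4}),\quad X_t/t=\Sigma+O^*(\zeta),\quad F_t^{-1}=O^*(t^{-1/2}).$$

We work on $\mathcal G$. An incomplete block changes $\mathcal S$, $F$ and $\gamma$ by $O^*(\ell)=O^*(T^{-1/8}\gamma_n)$, so we may assume that $n$ is a block time.

*Step 1: the optimistic choice.* Fix an update time $s\in[\ell^2,n)$, and drop the subscript $s$ from $X,F,\bar L,\gamma$. Represent a parameter $\theta$ by
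$$U=[U_1,U_2]=(\widehat\theta_s-\theta)\,\Lambda(\bar L)\operatorname{diag}\big(X^{1/2},\,S^{-1/2}F^{1/2}\big).$$
By (3), the matrix multiplying $\widehat\theta_s-\theta$ is $V_s^{1/2}$ times an orthogonal matrix. Hence $\mathcal C_s=\{\mathsf N(U)^2\le\beta_s\}$. The representation $U^0$ of $\theta_0$ satisfies $\|U_2^0\|\le\epsilon m\sqrt{\beta_s}$.

In the notation of Lemma 1,
$$\Delta_D=(U_1^0-U_1)X^{-1/2},\qquad\Delta_B=(U_2^0-U_2)F^{-1/2}S^{1/2}.$$
By Lemma 4, Lemma 1 applies on all of $\mathcal C_s$ with $\rho=O^*(s^{-1/4})$. In particular, $\mathcal C_s\subset\Omega$. Put
$$W=F^{-1/2}U_2'G,\qquad W^0=F^{-1/2}(U_2^0)'G,\qquad d=-W^0-y(\bar L).$$
All three are $O^*(s^{-1/4})$. Since $s^{-1/4}\le\zeta$, uniformly on $\mathcal C_s$ we obtain
$$y(L(\theta))=W-W^0+O^*(s^{-1/2}),\tag{13}$$
$$\mathcal J^\star(\theta)=\text{const}-\Big\{\frac{2\langle G,U_1\rangle}{\sqrt s}+\|d+W\|_F^2\Big\}+O^*(\zeta s^{-1/2}).\tag{14}$$

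Let $Z=\sqrt{\beta_ss}\,F^{-1}$. When $d=0$, the maximum of the expression in braces is $\sqrt{\beta_s/s}\,\phi(Z)$. Changing the sign of $U_2$ preserves $\mathsf N(U)$, so at that maximizer we can arrange $\langle d,W\rangle\ge0$. For general $d$, the maximum is therefore at least $\sqrt{\beta_s/s}\,\phi(Z)+\|d\|_F^2$.

From now on, $U$ and $W$ refer to the selected parameter $\widetilde\theta$. By (14),
$$\frac{2\langle G,U_1\rangle}{\sqrt s}+2\langle d+W,W\rangle-\|W\|_F^2\ge\sqrt{\beta_s/s}\,\phi(Z)-O^*(\zeta s^{-1/2}).$$
Young's inequality and the definition of $\phi$ give, respectively,
$$2\langle d+W,W\rangle\le\gamma\|F^{-1/2}(d+W)\|_F^2+\gamma^{-1}\|U_2'G\|_F^2,$$
$$\frac{2\langle G,U_1\rangle}{\sqrt s}+\gamma^{-1}\|U_2'G\|_F^2\le\sqrt{\beta_s/s}\,\phi(I/\mu).$$
Let $\Phi=\sqrt{\beta_s/s}\,[\phi(Z)-\phi(I/\mu)]$. The last three inequalities combine to
$$\|W\|_F^2+\Phi\le\gamma\|F^{-1/2}(d+W)\|_F^2+O^*(\zeta s^{-1/2}).\tag{15}$$

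*Step 2: the estimation error.* Let $L=L(\widetilde\theta)$ and $Y_t=y(L)-y(\bar L_t)$. By (13), $Y_s=d+W+O^*(s^{-1/2})$. Inequalities (5) and (6) read
$$\Phi\ge\frac\gamma{2s}\big(\gamma\operatorname{tr}F^{-1}-r\big),\qquad \|W^0\|_F^2\le\epsilon^2\Big(\Phi+\frac{3r\gamma}s\Big).$$
Also, $(1-\epsilon)\|W-W^0\|_F^2\le\|W\|_F^2+\epsilon^{-1}\|W^0\|_F^2$. Substituting these in (15) yields
$$(1-\epsilon)\Big[\|y(L)\|_F^2+\frac{\gamma_s^2}{2s}\operatorname{tr}F_s^{-1}\Big]\le\gamma_s\|F_s^{-1/2}Y_s\|_F^2+(1+5\epsilon)\frac{r\gamma_s}{2s}+O^*(\zeta s^{-1/2}).\tag{16}$$

*Step 3: blocks between updates.* Suppose that $L$ is still in use in the block starting at $t<n$. By (9) and Lemma 4,
$$F_s\preceq F_t\preceq(1+\chi)F_s,\qquad t/s\le1+\chi+O^*(\zeta).$$
Since $u=Lx$ between $s$ and $t$, we have $(L-\bar L_t)X_t=(L-\bar L_s)X_s$. Thus $Y_s=(t/s)Y_t+O^*(\zeta t^{-1/4})$.

The function $\gamma_t$ is increasing, $\gamma_t^2/t$ is nonincreasing, and the derivative $\dot\gamma_t$ lies between $(1-\eta)\gamma_t/(2t)$ and $\gamma_t/(2t)$. So the left side of (16) does not increase when $s$ is replaced by $t$ and $\gamma_t/(2t)$ by $\dot\gamma_t$. The same replacement on the right side costs at most a factor $(1+2\epsilon)^3$. With $a=(1-\epsilon)(1+2\epsilon)^{-3}\in[1/16,1]$, we get
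$$a\|y(L)\|_F^2+a\gamma_t\dot\gamma_t\operatorname{tr}F_t^{-1}\le\gamma_t\|F_t^{-1/2}Y_t\|_F^2+(1+5\epsilon)r\dot\gamma_t+O^*(\zeta t^{-1/2}).\tag{17}$$

This holds for all blocks from the first update time $t_0\ge\ell^2$ onward. For block times $t<t_0$, Lemma 3 and (9) give $tC/2\preceq X_t=O^*(\ell^2)$. Hence $t_0=O^*(\ell^2)$.

*Step 4: the potential.* Let $\Xi=X_{t+\ell}-X_t$. Since $L-L_0=O^*(t^{-1/4})$, Lemma 3 gives $\Xi=\ell\Sigma+O^*(\ell\zeta)$. Computing the Schur complement,
$$F_{t+\ell}-F_t=S^{1/2}(L-\bar L_t)\big(\Xi-\Xi X_{t+\ell}^{-1}\Xi\big)(L-\bar L_t)'S^{1/2}=\ell Y_tY_t'+O^*(\ell\zeta t^{-1/2}).$$
Similarly, $\mathcal S(t+\ell)-\mathcal S(t)=\ell\|y(L)\|_F^2+O^*(\ell\zeta t^{-1/2})$.

For $b\in\{a,a/2\}$, define
$$h_t=\log\det\frac{F_t}{b\gamma_t},\qquad\Psi_t=\gamma_t(h_t+r).$$
By Lemma 4 and (4), $h_t=O^*(1)$. Over one block, the relative changes of $F_t$ and $\gamma_t$ are $O^*(\ell/t)$, and $\ell/t\le\zeta$. Taylor's formula therefore gives
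$$\Psi_{t+\ell}-\Psi_t=\ell\big[\gamma_t\|F_t^{-1/2}Y_t\|_F^2+\dot\gamma_th_t\big]+O^*(\ell\zeta t^{-1/2}).$$
The inequality $v\ge1+\log v$ gives $b\gamma_t\operatorname{tr}F_t^{-1}\ge r-h_t$. Insert this in (17), multiply by $\ell$, and sum over the blocks from $t_0$ to $n$, using $F_t\preceq F_n$. The terms at $t_0$ are $O^*(\ell)$, so
$$a\mathcal S(n)+\frac{a-b}2\gamma_n^2\operatorname{tr}F_n^{-1}\le\gamma_n\Big[\log\det\frac{F_n}{b\gamma_n}+(1+5\epsilon)r\Big]+O^*(T^{-1/8}\gamma_n).\tag{18}$$

*Step 5: conclusion.* Let $f_1,\dots,f_r$ be the eigenvalues of $F_n/\gamma_n$, and let $\bar f$ be their mean. Put $\xi=\mathcal S(n)/(r\gamma_n)$ and $\psi(v)=v-1-\log v\ge0$. For large $T$, taking $b=a$ in (18) gives
$$\frac1r\sum_{i\le r}\psi(af_i)+a(\xi-\bar f)\le5\epsilon-2\log a+T^{-1/10}\le20\epsilon+T^{-1/10}.$$
By (4), $\xi-\bar f\ge-T^{-1/10}$. So each of the two terms on the left is at most $20\epsilon+2T^{-1/10}$.

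Now $|v-1|\le2\psi(v)+\sqrt{2\psi(v)}$ and $1-a\le7\epsilon$. These imply (11), and with it the upper bound on $\mathcal S(n)$. By convexity, $\psi(a\bar f)\le11$, so $\bar f\ge e^{-12}$. This gives the lower bound on $\mathcal S(n)$.

Finally, take $b=a/2$ in (18) and use $\log\det(F_n/\gamma_n)\le r\log\bar f$. Then $\gamma_n\operatorname{tr}F_n^{-1}$ is at most an absolute constant times $r$, which completes (12). ∎

The limiting form of the theorem uses the deterministic matrix
$$P_t=\Lambda(L_0)\operatorname{diag}\big(t\Sigma,\ \gamma_tS^{-1}\big)\Lambda(L_0)'.$$

**Corollary 1 (Limit theorem).** Fix a system satisfying Assumptions 1–3 and a confidence norm. Let $T\to\infty$ with $\eta,\chi\to0$, $\beta/\log T\to\infty$ and $\beta=T^{o(1)}$. Then, in probability,
$$\frac{\mathcal R(T)}{\sqrt{\beta T}}\to r\mu,\qquad\frac{F_T}{\sqrt{\beta T}}\to\mu I.$$
Moreover, $(\widehat\theta_T-\theta_0)P_T^{1/2}$ converges in distribution to a matrix with independent $\mathcal N(0,C)$ columns.

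**Proof.** Let $M_t=\sum_{j<t}w(j+1)z(j)'$, so that
$$E_t=(M_t-\theta_0/T)V_t^{-1/2},\qquad\|\theta_0V_t^{-1/2}\|/T\le H/\sqrt T.\tag{19}$$
As in [19], the conditional mean increment of $\|M_tV_t^{-1/2}\|_F^2$ is at most $\operatorname{tr}(C)\,z(t)'V_{t+1}^{-1}z(t)$. These bounds sum to at most $\operatorname{tr}(C)\log\det(TV_T)$, whose expectation is $O(\log T)$. By optional stopping, $\max_{t\le T}\|E_t\|_F^2=O_P(\log T)$.

Hence, for each fixed $\epsilon$, the margin holds at all times with probability tending to one. Apply Theorem 1 with $\delta=1/T$, and let $\epsilon\to0$. By (2) and Lemma 3, $\mathcal R(T)-\mathcal S(T)=O_P(\sqrt T)$. The first two limits follow.

The last term of (4) is then $o_P(\gamma_T)$. Together with (3) and Lemma 4, this gives $P_T^{-1/2}V_TP_T^{-1/2}\to I$ in probability. The sixth moments of the increments of $M_TP_T^{-1/2}$ sum to $O(T^{-1/2})$. The martingale central limit theorem [20] yields the last claim. ∎

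For a scalar system with $\mathsf N$ the Euclidean norm, the regret is thus asymptotic to $|G|\sqrt{2\beta T/3}$. In general, the limit depends on the noise only through its covariance, and not on the tail exponent $\alpha$.

The corollary also shows that optimism explores efficiently. By (4), every policy satisfies $\operatorname{tr}F_T\le\mathcal S(T)+o(1)$. Among matrices with a given trace, a multiple of the identity has the largest determinant, the largest minimum eigenvalue and the smallest trace of the inverse. Optimism attains this design for every confidence norm, without knowing $S$. The norm and the radius determine only how much is spent on it.

We now turn to the dependence on dimension. General confidence sets for adaptively collected data have a squared radius proportional to $\log T$. Theorem 1 shows that optimism keeps its own design close to $P_t$, and this lets us remove the logarithm by induction.

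**Theorem 2 (Operator norm versus ellipsoid).** Let Assumptions 1–3 hold with independent $\mathcal N(0,I)$ noise. Take $\eta=1/2$ and $\chi=1$, and let $\omega=q\log(2r)+\log(1/\delta)$. There are absolute constants $k,k_1$ such that, for $T\ge(H\log(T/\delta))^k$, each of the following holds with probability at least $1-2\delta$.

(i) If $\mathsf N$ is the operator norm and $\beta=k_1\omega$, then
$$\mathcal S(T)\asymp\sqrt{r\,\omega\,(g_1^2+\dots+g_r^2)\,T}.$$

(ii) If $\mathsf N$ is the Frobenius norm, $r\le p$ and $\beta=k_1p\,\omega$, then
$$\mathcal S(T)\asymp g_1r\sqrt{\frac{p\,\omega\,T}{r+\kappa}}.$$

On the same event, every confidence set used contains $\theta_0$, and there are $O(q\log T)$ updates.

**Proof.** We show that, at all block times $t\ge\ell$,
$$\|E_t\|^2\le\frac{k_1\omega}{12}\Big(1+\frac12\log\frac Tt\Big).\tag{20}$$
This implies the $\frac12$-margin in both cases. In case (ii), use $\|E_t\|_F^2\le p\|E_t\|^2$ and $m^2=(r+2\kappa)^{-1}\ge(3p)^{-1}$. The margin at time zero follows from (19).

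We use the self-normalized inequality of [21, Theorem 1]. For a fixed $P\succ0$ and a fixed unit vector $v$, let $\bar V_t=P+\sum_{j<t}z(j)z(j)'$. Then, with probability at least $1-\delta'$,
$$\|\bar V_t^{-1/2}M_t'v\|^2\le\log\det(P^{-1}\bar V_t)+2\log(1/\delta')\qquad\text{for all }t.$$
A union bound over a $\frac12$-net of at most $5^p$ unit vectors gives, with probability at least $1-\delta'$,
$$\|M_t\bar V_t^{-1/2}\|^2\le4\big[\log\det(P^{-1}\bar V_t)+2p\log5+2\log(1/\delta')\big]\qquad\text{for all }t.\tag{21}$$
Apply (21) with $P=I/T$ and $\delta'=\delta/2$. Apply it also, for each integer $j\ge0$ with $\tau=2^{-j}T\ge1$, with $P=P_\tau/(k_2r^2)$ and $\delta'=2^{-j-2}\delta$. The absolute constant $k_2$ is specified below. All these bounds and $\mathcal G$ hold together with probability at least $1-2\delta$.

On $\mathcal G$ we have $\log\det(TV_t)\le3q\log T$, which bounds the number of updates. For $t<T^{3/4}$, the right side of (20) is at least $k_1\omega\log T/96$. So (20) follows from (19) and the choice $P=I/T$.

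Now let $t\ge T^{3/4}$, and assume (20) at all earlier block times. Then (12) and Lemma 4 hold at time $t$. Choose $\tau=2^{-j}T\in[t,2t)$, so that $\tau\Sigma\preceq3X_t$ and $\gamma_t\le\gamma_\tau\le2\gamma_t$. For $v=(v_1,v_2)\in\mathbb R^p\times\mathbb R^r$,
$$v'P_\tau v\le6\|v_1+\bar L_t'v_2\|_{X_t}^2+6\|(\bar L_t-L_0)'v_2\|_{X_t}^2+2\gamma_t\|v_2\|_{S^{-1}}^2 .$$
By (3), (4) and (12), the three terms satisfy
$$\|v_1+\bar L_t'v_2\|_{X_t}^2\le v'V_tv,\qquad \|(\bar L_t-L_0)'v_2\|_{X_t}^2\le2k_0r\gamma_t\|v_2\|_{S^{-1}}^2,\qquad\gamma_t\|v_2\|_{S^{-1}}^2\le k_0r\,v'V_tv .$$
Also,
$$\operatorname{tr}(P_\tau^{-1}V_t)\le\operatorname{tr}(\Sigma^{-1}X_t)/\tau+(\mathcal S(t)+1)/\gamma_\tau.$$
Hence there is a $k_2$, depending only on $k_0$, such that
$$P_\tau\preceq k_2r^2V_t,\qquad\operatorname{tr}(P_\tau^{-1}V_t)\le k_2q .$$
For $P=P_\tau/(k_2r^2)$, this gives $\bar V_t\preceq2V_t$ and $\log\det(P^{-1}\bar V_t)\le q\log(1+k_2^2r^2)$. Since $j\le\log_2(T/t)$, inequalities (19) and (21) give (20) for a sufficiently large absolute $k_1$. There is no circularity, because $k_0$ and $k_2$ do not depend on $\beta$.

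This completes the induction. The claims follow from (12) at $n=T$, together with (7) and (8). ∎

Take $\delta=e^{-q}$. Since $q\min(p,r)\le2pr$, part (i) gives
$$\mathcal S(T)=O\big(g_1\,r\sqrt{pT\log 2r}\big)$$
with an absolute implied constant. Taking $\delta=T^{-2}$ instead, and using (2) and the moment bounds in the proof of Lemma 3, gives
$$\mathbb E\,\mathcal R(T)=O\big(g_1r\sqrt{(q\log2r+\log T)\,T}\big).$$
For comparison, [11] shows that every policy has worst-case expected regret of order at least $r\sqrt{pT}$ over well-conditioned systems with $r\le p/2$.

The system constant in these bounds is mild. If $Q\succeq I$, then $\|K^{1/2}DK^{-1/2}\|^2\le1-1/\|K\|$. Hence $K^{1/2}\Sigma K^{1/2}\preceq\|K\|^2I$, and so $g_1\le\|K\|^{3/2}$.

Part (ii) shows that ellipsoids attain the same rate when $\kappa$ is of order $p$, but lose when a few modes dominate. For example, let $Q,R$ be identity matrices, $A_0=\frac12e_1e_1'$ and $B_0=[I_r,0]'$, and let $\Omega$ be a small ball around $\theta_0$. Then $\kappa=1$, $g_1$ is an absolute constant, and $H$ is polynomial in $p$. For $\delta=e^{-q}$,
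$$\mathcal S(T)\asymp\sqrt{rpT\log2r}\ \ \text{(operator norm)},\qquad\mathcal S(T)\asymp p\sqrt{rT\log2r}\ \ \text{(ellipsoid)}.$$
The squared radius of this ellipsoid is of order $pq\log2r$. Up to the logarithm, that is the mean of the $\chi^2_{pq}$ limit of $\|E_T\|_F^2$ in Corollary 1. We make no claim about smaller ellipsoids.

## V. Conclusion

Given a stabilizing set and a known horizon, and for $A_0\neq0$, we determined the leading term of the regret of optimism with a wide confidence radius, together with the design that it generates. For Gaussian noise and polynomially large horizons, optimism over operator-norm sets attains the minimax rate up to $\sqrt{\log2r}$ without injected noise. Optimism over the corresponding ellipsoids can be polynomially worse in the dimension.

The results have three further limitations. The threshold on $T$ is a polynomial whose degree we did not optimize. The optimistic problem is assumed to be solved exactly. Finally, we do not know whether the factor $\sqrt{\log2r}$ can be removed. It arises because the potential controls the eigenvalues of $F_t$ only on average.

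## Appendix A: Proofs in Section III

For $\theta\in\Omega$, write $D_\theta=A+BL(\theta)$. The equation $K(\theta)-D_\theta'K(\theta)D_\theta=Q+L(\theta)'RL(\theta)$ shows that $\|L(\theta)\|$ and $\sum_n\|D_\theta^n\|^2$ are bounded by powers of $H$. The same stability bound holds for the matrices $A_0+B_0L(\theta)$, and for all matrices within $H^{-k}$ of $D$. Over these matrices, solutions of Lyapunov equations are bounded and Lipschitz, with constants that are powers of $H$.

We use two standard identities. Let $\Sigma_{\theta,L}$ be the stationary covariance of the system $\theta$ under $L$. Completing the square gives
$$\mathcal J(\theta,L)-\mathcal J^\star(\theta)=\operatorname{tr}\big[(R+B'K(\theta)B)(L-L(\theta))\Sigma_{\theta,L}(L-L(\theta))'\big].\tag{22}$$
Next, suppose that $D_i=A_i+B_iL$ is stable for $i=1,2$, and let $K_2=Q+L'RL+D_2'K_2D_2$. Pairing this equation with $\Sigma_{\theta_1,L}$ gives
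$$\mathcal J(\theta_1,L)-\mathcal J(\theta_2,L)=\operatorname{tr}\big[\Sigma_{\theta_1,L}(D_1'K_2D_1-D_2'K_2D_2)\big].\tag{23}$$

**Proof of Lemma 1.** We have $\theta-\theta_0=[\Delta_D-\Delta_B\bar L,\Delta_B]$, so $\theta\in\Omega$. Also,
$$A+BL_0=D+\Delta_D+\Delta_B(L_0-\bar L)=D+O^*(\rho^2).$$
Let $K_1$ be the cost matrix of the feedback $L_0$ on the system $\theta$. Then $K_1\succeq K(\theta)$ and $K_1=K+O^*(\rho^2)$. Since $RL_0+B_0'KD=0$,
$$\Upsilon:=RL_0+B'K_1(A+BL_0)=\Delta_B'KD+O^*(\rho^2).$$
For every $L$, completing the square gives
$$Q+L'RL+(A+BL)'K_1(A+BL)\succeq K_1-\Upsilon'R^{-1}\Upsilon.$$
Taking $L=L(\theta)$ and iterating yields
$$0\preceq K_1-K(\theta)\preceq\sum_{n\ge0}D_\theta'^n\Upsilon'R^{-1}\Upsilon D_\theta^n=O^*(\rho^2).$$
So $K(\theta)=K+O^*(\rho^2)$, and
$$L(\theta)-L_0=-(R+B'K(\theta)B)^{-1}\big[RL_0+B'K(\theta)(A+BL_0)\big]=-S^{-1}\Delta_B'KD+O^*(\rho^2).$$
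This is the first claim.

For the second, (23) gives
$$\mathcal J(\theta,\bar L)-\mathcal J(\theta_0,\bar L)=2\langle\Delta_D,KD\Sigma\rangle+O^*(\rho^3).$$
Further, (22) gives
$$\mathcal J(\theta,\bar L)-\mathcal J^\star(\theta)=\|y(L(\theta))-y(\bar L)\|_F^2+O^*(\rho^3).$$
Subtracting proves the claim. ∎

**Proof of Lemma 2.** As a maximum of affine functions, $\phi$ is convex. Let $\varphi(\lambda)=\phi(\lambda I)$. Choosing $U_1=0$ and $U_2$ of rank one gives $\varphi(\lambda)\ge\lambda g_1^2/H^2$. Thus $\varphi(\lambda)+r/(2\lambda)$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. It has a unique minimizer $1/\mu$, at which $r\mu^2/2$ is a subgradient of $\varphi$. Comparison with $\lambda=1$ gives
$$\frac{g_1^2}{H^2\mu}+\frac{r\mu}2\le\varphi(1)+\frac r2,$$
which bounds $\mu$ and $1/\mu$.

By Definition 2, $\phi(OZO')=\phi(Z)$ for orthogonal $O$. Averaging over $O$ gives $\phi(Z)\ge\varphi(\operatorname{tr}Z/r)$, and the subgradient inequality then gives (5). If $m=\mu/(\sqrt2g_1)$, the left side of (6) is at most $\mu^2\operatorname{tr}Z/2$. So (6) follows from (5) in this case.

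To compute $\mu$, write
$$\lambda\|U_2'G\|_F^2=\max_{Y\in\mathbb R^{r\times p}}\big\{2\sqrt\lambda\langle U_2,GY'\rangle-\|Y\|_F^2\big\}.$$
With $\mathsf N^*$ the dual norm,
$$\varphi(\lambda)=\max_Y\Big\{2\mathsf N^*\big([G,\sqrt\lambda\,GY']\big)-\|Y\|_F^2\Big\}.$$
The matrix inside $\mathsf N^*$ has the singular values of $G(I+\lambda Y'Y)^{1/2}$.

For the operator norm, $\mathsf N^*$ is the nuclear norm. If $Y$ has singular values $y_i$, this norm is at most $\sum_ig_i\sqrt{1+\lambda y_i^2}$, with equality when the singular vectors are aligned. Maximizing over each $y_i$ with $i\le\min(p,r)$ gives
$$\varphi(\lambda)=2\sum_ig_i+\sum_{i\le r}\frac{(\lambda g_i-1)_+^2}\lambda,\qquad\varphi'(\lambda)=\sum_{i\le r}(g_i^2-\lambda^{-2})_+ .$$
For the Frobenius norm,
$$\varphi(\lambda)=\max_{v\ge0}\big\{2g_1\sqrt{\kappa+\lambda v}-v\big\},\qquad\varphi'(\lambda)=(g_1^2-\kappa\lambda^{-2})_+.$$
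The equation $\varphi'(1/\mu)=r\mu^2/2$ now gives (7) and (8).

It remains to prove (6) for the operator norm. Let $\|E\|\le1$, and let $\Pi$ be the orthogonal projection onto the range of $E$. Take $U=[(I-\Pi)O,E]$, where $O$ is an orthogonal polar factor of $(I-\Pi)G$. Then $UU'=I-\Pi+EE'\preceq I$, so
$$\phi(Z)\ge\operatorname{tr}(ZE'GG'E)+2\|(I-\Pi)G\|_*\ge\operatorname{tr}(ZE'GG'E)+2\sum_{i>r}g_i .$$
On the other hand, by (7),
$$\varphi(1/\mu)\le2\sum_{i>r}g_i+\sum_{i\le r}\Big(\frac{g_i^2}\mu+\mu\Big)\le2\sum_{i>r}g_i+\frac52r\mu .$$
The two inequalities give (6). ∎

## Appendix B: Proofs in Section IV

**Proof of Lemma 3.** For large $T$, we have $H(1-1/H)^\ell\le(1-1/(2H))^\ell$. An interval of time meets at most two blocks without containing them. So the closed-loop transition matrix over any $j$ steps has norm at most $H^2(1-1/(2H))^j$.

Minkowski's inequality and Assumption 1 now bound the $L^n$ norms of all states, inputs and noise vectors by $(Hn)^k$, for $n\ge2$. Here $k$ depends only on $\alpha$.

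Consider a block with feedback $L$ and closed loop $D_L$, and let $\Xi=\sum x(j)x(j)'$ over the block. As in [1], the dynamics give a Lyapunov equation
$$\Xi-D_L\Xi D_L'=\ell C+\mathcal M+\mathcal B .$$
Here $\mathcal B$ is the difference of $xx'$ at the two ends of the block. The matrix $\mathcal M$ is the sum of the martingale differences
$$D_Lx(j)w(j+1)'+w(j+1)x(j)'D_L'+w(j+1)w(j+1)'-C .$$
By the Burkholder and Minkowski inequalities, martingale differences satisfy
$$\Big\|\sum d_j\Big\|_{L^n}\le n\Big(\sum\|d_j\|_{L^n}^2\Big)^{1/2}.$$
Take $n$ of order $\log(pT/\delta)$, and apply Markov's inequality and a union bound. With probability at least $1-\delta$, all states and inputs are $O^*(1)$, and $\mathcal M=O^*(\sqrt\ell)$ on every block. Solving the Lyapunov equation and using $\Sigma_L\succeq C$ completes the proof. ∎

**Proof of Lemma 4.** Let $\widetilde\theta_i$ and $L_i$ be the parameter and the feedback in block $i$, for $0\le i<t/\ell$. Put
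$$\Delta_i=(\widetilde\theta_i-\theta_0)\begin{bmatrix}I\\L_i\end{bmatrix},\qquad e_i=\operatorname{tr}\big(V_{i\ell}^{-1}(V_{(i+1)\ell}-V_{i\ell})\big).$$
Both $\widetilde\theta_i$ and $\theta_0$ lie in the confidence set of the last update. So (9) gives $(\widetilde\theta_i-\theta_0)V_{i\ell}^{1/2}=O^*(1)$, and Lemma 3 then gives $\ell\|\Delta_i\|^2=O^*(e_i)$.

Further, $\sum_i\log(1+e_i)\le\log\det(TV_t)=O^*(1)$, and $\Delta_i=O^*(1)$. There are $O^*(1)$ blocks with $e_i>1$. Applying the Cauchy–Schwarz inequality to the others yields
$$\ell\sum_i\|\Delta_i\|=O^*(\ell+\sqrt t)=O^*(\sqrt t).$$
By (23), $\mathcal J(\theta_0,L_i)-\mathcal J^\star(\widetilde\theta_i)=O^*(\|\Delta_i\|)$. By optimism, $\mathcal J^\star(\widetilde\theta_i)\le\mathcal J^\star(\theta_0)\le\mathcal J(\theta_0,L_i)$. Together with (22), these give
$$\ell\sum_i\|L_i-L_0\|^2=O^*(\sqrt t),\qquad\ell\sum_i\big[\mathcal J^\star(\theta_0)-\mathcal J^\star(\widetilde\theta_i)\big]=O^*(\sqrt t).\tag{24}$$

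The first bound gives $\mathcal S(t)=O^*(\sqrt t)$. Since $\Sigma_{L_i}-\Sigma=O^*(\|L_i-L_0\|)$, it also gives $X_t/t=\Sigma+O^*(\zeta)$. Then (4) gives $\bar L_t-L_0=O^*(t^{-1/4})$.

For the last claim, let $\lambda$ be the smallest eigenvalue of $S^{-1/2}F_tS^{-1/2}$, with unit eigenvector $v_2$. Let $v_1$ be a top left singular vector of $G$. For a constant $k'$ to be chosen, set
$$\rho=\Gamma^{k'}t^{-1/4},\qquad\theta_1=\theta_0+\rho\,v_1v_2'[-\bar L_t,I].$$
Lemma 1, with $\bar L=\bar L_t$ and $\Delta_D=0$, shows that $\theta_1\in\Omega$ and
$$\mathcal J^\star(\theta_0)-\mathcal J^\star(\theta_1)\ge\frac{\rho^2g_1^2}{2\|S\|}-O^*(t^{-1/2})-O^*(\rho^3).\tag{25}$$
The implied exponents do not depend on $k'$.

Suppose that $H\rho\sqrt\lambda\le1/2$. For every update time $s<t$, (3) gives
$$\mathsf N\big((\theta_1-\theta_0)V_s^{1/2}\big)\le H\big\|(\theta_1-\theta_0)V_t^{1/2}\big\|=H\rho\sqrt\lambda\le\tfrac12\sqrt{\beta_s}.$$
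By the first inequality of (10), $\theta_1\in\mathcal C_s$. Hence $\mathcal J^\star(\widetilde\theta_i)\le\mathcal J^\star(\theta_1)$ for all $i$, and (24) forces $\mathcal J^\star(\theta_0)-\mathcal J^\star(\theta_1)\le O^*(t^{-1/2})$. This contradicts (25) if we choose first $k'$ and then $T$ large. Therefore $1/\lambda\le4H^2\rho^2=O^*(t^{-1/2})$. ∎
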